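# Near-Optimal Human Robot Collaboration with Strategic Self-Reports and Linear Temporal Logic Constraints under Full-Support Human Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task allocation policies for human robot teams are often synthesized as if trust and fatigue could be measured. This paper considers a robot that has to ask. The human alone sees a Markov state driven by the allocation, has a separate cost function, and may lie. The robot commits to a policy and cannot make payments. Among policies under which lying saves the human $o(T)$ in $T$ steps, it maximizes the probability of a linear temporal logic specification on the task and then minimizes the average cost per cycle. Suppose that the model is known, every transition probability of the human model is positive, and task cycles have bounded length. We prove that the optimal cost is then computable to any precision $\epsilon$, for arbitrary cost functions on both sides, in time $2^{O(1/\epsilon)}$ for each fixed model. A finite-state machine with a clock and a running score is $\epsilon$-optimal. Under the same assumptions, it is undecidable whether self-reports achieve the same cost as a perfect sensor. Without positivity, even approximation is undecidable.

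**Note to Practitioners.** Asking an operator about fatigue is cheaper than measuring it, but an answer that determines the workload may not be honest. This paper gives a method to compute how well a work cell can perform on such answers, and a controller that nearly attains that performance. The controller scores the answers and temporarily stops listening when the score is too high. Its temporal logic guarantee holds whatever the operator says. The method needs a model of the operator's preferences and dynamics in which every change of state has positive probability. Its running time is exponential in the inverse precision, so it is mainly a benchmark for small models.

## I. Introduction

### A. Background and Motivation

Wu, Hu and Lin [1] model collaborative assembly as a parallel composition of Markov decision processes (MDPs) for the task, the robot, human trust and human fatigue. They minimize the average cost per cycle (ACPC) under a linear temporal logic (LTL) constraint. The limitation they single out is that the human state must be observed perfectly and in real time.

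The human does observe that state, so the robot could request it. However, a rule that grants rest to a tired operator also rewards the claim to be tired. The problem is therefore to find the best performance that can be obtained from a human who answers strategically.

Three features of the model in [1] make this difficult. The private state is persistent, the allocation controls it, and it enters the robot's own cost. Fast mixing does not remove the difficulty. Truncating a policy can leave a small gain from lying at every step, and a small gain can induce a large change in the reports.

### B. Relevant Work

With observed states, ACPC optimization under LTL constraints is treated in [2], [3], and its learning version in [1]. With unobserved states and no reports, the long-run value cannot be approximated in general [4]. Ergodicity or a Doeblin condition restores approximability for one controller and for zero-sum games [5], [6]. These problems have no incentive constraints.

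In economics, quotas can replace money when private states are independent over time [7]. Escobar and Toikka [8] obtain efficient outcomes for exogenous Markov states and private values. Renou and Tomala [9] study when a given allocation rule can be implemented in a Markov environment. Guo and Hörner [10] solve an allocation problem with two exogenous states. Task allocation with Markov types and payments is studied in [11].

The closest works are [12] and [13], which concern equilibria without commitment. Renault, Solan and Vieille [12] allow arbitrary sender and receiver payoffs. They characterize the limit payoffs for a special class of exogenous chains and show that this characterization fails in general. Hörner, Takahashi and Vieille [13] allow controlled transitions, and characterize a class of truthful equilibria that can be restrictive when one player's state enters another's payoff. For a fixed finite horizon, optimal mechanisms are computable by linear programming [14]. To our knowledge, no earlier result computes the long-run optimum over all history-dependent policies when the private state is controlled and both cost functions are arbitrary.

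Three ideas below are borrowed. Sets of promised utility vectors come from [15], [16]. Fictitious prices stand in for continuation payoffs, as in [13]. Replacing suspicious reports by simulated ones follows [8], [12].

### C. Contributions

Throughout, the model is known, the robot commits to its policy, and truthfulness means that lying saves $o(T)$ in $T$ steps.

- For positive human transition probabilities and bounded cycles, the optimal ACPC and an $\epsilon$-optimal truthful policy are computable (Theorem 1). No monotonicity, alignment of interests or genericity is assumed.
- The proof shows how to truncate a policy and how to restart it while preserving the incentive constraints exactly (Lemmas 2–4).
- Under the same assumptions, it is undecidable whether the optimum equals the cost with a perfect sensor, even if actions do not affect the human state (Theorem 2). Without positivity, inapproximability follows from [4] (Proposition 1).

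Section II collects background and Section III states the problem. Section IV solves an auxiliary problem with prices, and Section V removes the prices. Section VI proves the negative results. Section VII gives an example and Section VIII concludes.

## II. Preliminaries

### A. Markov Decision Process

A finite MDP has states $X$, an initial state $x_0$, nonempty action sets $A(x)$ and transition probabilities $Q(x'|x,a)$. An *end component* is a closed, strongly connected set of state-action pairs. A maximal one is called an MEC.

**Fact 1** ([17], [18]). Under any policy, the pairs used infinitely often almost surely form an end component. Let $z_{\mathcal E}$ be the probability that it lies in the MEC $\mathcal E$. The achievable vectors $z$ form a computable rational polytope. Each rational point is achieved by a finite-memory policy that commits to its final MEC at a time with finite mean.

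We also use the Poisson equation [19]. In a finite Markov chain with one recurrent class, the sum of a function over $\ell$ steps equals $\ell$ times its stationary mean, plus a martingale with bounded increments, plus a bounded term.

### B. Linear Temporal Logic

An LTL formula $\phi$ can be translated into a deterministic Rabin automaton [17]. In its product with an MDP, a run satisfies $\phi$ if, for some acceptance pair $(L,K)$, it visits $L$ finitely often and $K$ infinitely often. An *accepting maximal end component* (AMEC) is an end component that is maximal among those avoiding $L$ and meeting $K$, for some pair.

Almost every run satisfying $\phi$ eventually stays in an AMEC. Conversely, a run that stays in an AMEC and visits all its states infinitely often satisfies $\phi$. Call an MEC *good* if it contains an AMEC. The maximal probability $P_{\max}$ of $\phi$ is the maximum of $\sum_{\mathcal E\text{ good}}z_{\mathcal E}$ over the polytope in Fact 1. Let $\Pi$ be the face on which it is attained.

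### C. Two Undecidable Problems

**Fact 2** ([20], [21]). Given rational stochastic matrices $(M_\sigma)_{\sigma\in\Sigma}$ on a finite set $S$, a state $s_0$ and $f\in\{0,1\}^S$, it is undecidable whether $\delta_{s_0}M_wf\le 1/2$ for every word $w$. Here $M_w$ is the product along $w$ and $\delta_{s_0}$ is the point mass at $s_0$.

**Fact 3** ([4]; see also [5]). No algorithm approximates, to a given precision, the optimal long-run average expected cost of an arbitrary finite MDP whose controller receives no observations.

## III. Modeling and Problem Formulation

### A. Modeling

**Task and robot model.** The specification is $\phi=\square\diamondsuit\pi\wedge\varphi$, over labels of the task and the robot, where $\pi$ marks a completed cycle. Let $(X,x_0,A,Q)$ be the product of the task model, the robot model and the automaton for $\phi$. Its state is public. Let $X_\pi$ be the set of states labeled $\pi$.

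**Human trust and fatigue model.** The human has a private state in a finite set $H$ with $|H|\ge2$, for example a pair of trust and fatigue levels. Its initial distribution is given. Under action $a$ it moves according to a stochastic matrix $P_a$.

**Human robot interaction model.** At step $t$ the human sees $h_t$ and sends a report $r_t\in H$. The robot then selects $a_t\in A(x_t)$. The system incurs $c(x_t,h_t,a_t)\in[0,1]$ and the human incurs $g(x_t,h_t,a_t)\in[0,1]$. The robot observes neither cost. The next states are drawn independently from $Q(\cdot|x_t,a_t)$ and $P_{a_t}(h_t,\cdot)$. All model data are rational and known.

The public history is $\eta_t=(x_0,r_0,a_0,\dots,x_t)$. A *policy* $\mu$ maps $(\eta_t,r_t)$ to a distribution on $A(x_t)$. Policies with random internal memory reduce to this form by conditioning on the public history. A *reporting strategy* $\tau$ may depend on $\eta_t$ and $h_0,\dots,h_t$. The strategy $\tau^\circ$ always reports $h_t$.

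### B. Problem Formulation

Let $G_T(\mu,\tau)$ be the human's expected total cost in the first $T$ steps.

**Definition 1.** A policy $\mu$ is *truthful* if
$$G_T(\mu,\tau^\circ)-\min_\tau G_T(\mu,\tau)=o(T).$$

The human is taken to use $\tau^\circ$ against a truthful policy. Richer messages would not help: if another strategy satisfies this condition in another protocol, the robot can run that strategy on the human's behalf.

Put $C_T=\sum_{t<T}c(x_t,h_t,a_t)$, $e_t=\mathbf 1\{x_t\in X_\pi\}$ and $n_T=1+\sum_{t<T}e_t$.

**Problem 1.** Suppose $P_{\max}>0$. Over truthful policies that satisfy $\phi$ with probability $P_{\max}$, find the infimum $V$ of
$$J(\mu)=\limsup_{T\to\infty}\ \mathbb E^{\mu,\tau^\circ}[\,C_T/n_T\mid\phi\,].$$

This is the objective of [1], with the sensor replaced by reports. Sections IV and V use two assumptions.

**Assumption 1.** $P_a(h,h')\ge p>0$ for all $a,h,h'$.

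**Assumption 2.** Inside each AMEC, any $D$ consecutive states of a path include a state of $X_\pi$.

**Remark 1.** Assumption 2 is the bounded-cycle assumption of [1]. The unichain and unique-entrance assumptions of [1] are not needed. Assumption 1 is additional. It permits arbitrarily strong persistence, but the nearest-neighbor trust and fatigue models of [1] satisfy it only after the other jumps are given positive probability.

## IV. Dynamic Task Assignment with Prices

Fix an AMEC $\mathcal C$, and restrict $X$ and $A(x)$ to it in this section.

We identify vectors in $\mathbb R^H$ that differ by a constant, since a price can absorb that constant. On this quotient $\|u\|=\max u-\min u$ is a norm, and Assumption 1 gives
$$\|P_au\|\le(1-p)\|u\|.\tag{1}$$
Let $\mathcal N_r=\{d:d(r)=\min_h d(h)\}$. This is a closed convex cone. Write $g_{x,a}$ for the vector $g(x,\cdot,a)$.

**Definition 2.** A *contract* is a countable set of nodes. Each node $\nu$ has a task state $x$ and a *promise* $u_\nu\in\mathbb R^H$, with $\sup_\nu\|u_\nu\|<\infty$. For each report $r$ it has a *response*. The response draws an action $a\in A(x)$ and, after the task moves to $x'$, draws one of finitely many successor nodes $\nu'$ at $x'$. Its *offer* is
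$$y_{\nu,r}=\mathbb E\,[\,g_{x,a}+P_au_{\nu'}\,].$$
The offers must satisfy
$$y_{\nu,r}-u_\nu\in\mathcal N_r\qquad\text{for all }\nu,r.\tag{2}$$

Condition (2) says that the offers can be priced so that a human in state $h$ does best by reporting $h$, at relative future cost $u_\nu(h)$. For any $r,r'$ it implies
$$y_{\nu,r'}(r')-y_{\nu,r'}(r)\ \le\ u_\nu(r')-u_\nu(r)\ \le\ y_{\nu,r}(r')-y_{\nu,r}(r).\tag{3}$$
Hence $\|u_\nu\|\le\max_r\|y_{\nu,r}\|\le1+(1-p)\sup_{\nu'}\|u_{\nu'}\|$. All promises and offers therefore have norm at most $1/p$.

The *truthful run* from $(\nu,h)$ starts the human in state $h$ and feeds the true state to the contract at every step. For $m\ge D$ define, along this run,
$$R_m(\nu,h)=\frac{\mathbb E\sum_{t<m}c(x_t,h_t,a_t)}{\mathbb E\sum_{t<m}e_t},\qquad \theta_m=\inf R_m(\nu,h).$$
The infimum is over all contracts, nodes and states $h$. The denominator is at least $m/(2D)$, so $R_m\le2D$.

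**Remark 2.** A node can be *unfolded* into a tree indexed by public paths. Give each path the conditional mean of the current promise, and give each report after it the conditional law of the action. This preserves $R_m$, and it preserves (2) by convexity.

The action probabilities and promises of such trees lie in compact sets. Every sequence of trees therefore has a pointwise convergent subsequence. The limit, restricted to paths whose actions and task moves have positive probability, is a contract. In particular, the infimum $\theta_m$ is attained.

### A. The Set of Promises

Let $U_x$ be the set of promises of all nodes at $x$ in all contracts. It is convex, because a node can respond by a lottery between the responses of two other nodes. For a family $F=(F_x)$ of nonempty convex sets, define
$$Y_x(F)=\operatorname{conv}\bigcup_{a\in A(x)}\Big(g_{x,a}+P_a\sum_{x'}Q(x'|x,a)F_{x'}\Big),\qquad B_x(F)=\bigcap_{r}\big(Y_x(F)-\mathcal N_r\big).$$
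These are the offers and the promises obtainable from successors with promises in $F$. Both sets are convex and increase with $F$, and $Y_x(F)\subseteq B_x(F)$.

The pointwise minimum of finitely many vectors in $Y_x(F)$, with any choice of additive constants, belongs to $B_x(F)$. To see this, answer report $r$ with an offer that attains the minimum at $r$.

The *blind node* at $x$ ignores the report, draws a uniform action, and moves to the blind node at $x'$. Its promise $u^0_x$ is set equal to its offer. By (1), these equations have a unique solution in the quotient, and it is rational.

Blind nodes have *depth* zero. A node has depth at most $k+1$ if all its successors have depth at most $k$. Let $U^k_x$ be the set of promises of nodes at $x$ with depth at most $k$. Then
$$U^0_x=\{u^0_x\},\qquad U^{k+1}=B(U^k),\qquad U^k_x\subseteq U^{k+1}_x\subseteq U_x.$$
Each $U_x^k$ is a computable rational polytope.

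**Lemma 1.** (a) Every point of $U_x$ is within $2(1-p)^k/p$ of $U^k_x$.

(b) For $k_0=|X||H|$, the sets $Y_x(U^{k_0})$ and $Y_x(U)$ have the same affine hull.

*Proof.* (a) The case $k=0$ follows from the norm bound. Suppose the claim holds for $k$ with error $\delta$. Take a node with promise $u$, and normalize its offers by $y_r(r)=u(r)$, so that $u=\min_ry_r$.

Replace each successor promise by a point of $U^k$ within $\delta$. By (1), the new offers $\tilde y_r\in Y_x(U^k)$ can be normalized so that $0\le\tilde y_r-y_r\le(1-p)\delta$. Then $\tilde u=\min_r\tilde y_r$ lies in $U_x^{k+1}$, and $0\le\tilde u-u\le(1-p)\delta$.

(b) Let $F\subseteq F'$ be bounded convex families with equal affine hulls. By their definition, $Y_x(F)$ and $Y_x(F')$ have equal affine hulls. Take $y$ in the relative interior of $Y_x(F)$. For small $\lambda>0$,
$$y+\lambda(Y_x(F')-y)\subseteq Y_x(F).$$
Since each $\mathcal N_r$ is a cone, also $y+\lambda(B_x(F')-y)\subseteq B_x(F)$. Thus $B_x(F)\subseteq B_x(F')$ have equal dimension, and hence equal affine hulls.

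The sum of the dimensions of the sets $U_x^k$ is nondecreasing in $k$ and less than $k_0$. So $U^k$ and $U^{k+1}$ have equal affine hulls for some $k\le k_0$. By the previous paragraph, the hulls never change afterwards. By (a), they are the hulls of $U$, which proves (b). ∎

From the polytopes $Y_x(U^{k_0})$ we can now compute rational points $y_x^\circ$ and a rational $\rho\in(0,1]$ such that
$$y^\circ_x+d\in Y_x(U^{k_0})\quad\text{whenever } d \text{ is parallel to the affine hull of } Y_x(U)\text{ and }\|d\|\le\rho.\tag{4}$$
Put $\Lambda=2/(p\rho)$, and choose an integer $\kappa\ge k_0$ with $\Lambda(1-p)^\kappa\le p/4$.

### B. Exact Truncation

Let $\hat\theta_m$ be the infimum of $R_m(\nu,h)$ over all $h$ and all nodes of depth at most $m+\kappa m$. The next proof repairs each truncation error with a small lottery, so that (2) continues to hold exactly.

**Lemma 2.** We have $\theta_m\le\hat\theta_m\le\theta_m+6D^22^{-m}$. For a fixed model, $\hat\theta_m$ and a finite contract attaining it are computable in time $2^{O(m)}$.

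*Proof.* The first inequality is immediate. Put $k=\kappa m$ and $\delta=2(1-p)^k/p$, so that $\Lambda^m\delta\le2^{-m}$.

We show by induction on $j\le m$ that each node $\nu$ has a counterpart $\nu^j$ at the same task state, of depth at most $j+k$, with two properties:

- $\|u_{\nu^j}-u_\nu\|\le\Lambda^j\delta$.
- For every $h$, the first $j$ steps of the two truthful runs can be coupled so that their states and actions agree, except with probability at most $\Lambda^j\delta$.

Lemma 1(a) gives the case $j=0$. For the inductive step, let $\nu$ be at $x$, with promise $u$ and offers $y_r$. Replace each successor $\nu'$ by $(\nu')^j$, and call the resulting offers $\tilde y_r$. Both $y_r$ and $\tilde y_r$ lie in $Y_x(U)$, and $\|y_r-\tilde y_r\|\le\Lambda^j\delta$.

Put $\lambda=\Lambda^j\delta/\rho$, which is at most $\Lambda^{j+1}\delta/2<1$. By (4),
$$y'_r=y_x^\circ+\frac{1-\lambda}{\lambda}(y_r-\tilde y_r)\in Y_x(U^{k_0}).$$
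On report $r$, the node $\nu^{j+1}$ uses the modified response with probability $1-\lambda$. Otherwise it uses a response with offer $y'_r$ whose successors have depth at most $k_0$. Its offer is
$$(1-\lambda)\tilde y_r+\lambda y'_r=(1-\lambda)y_r+\lambda y_x^\circ.$$
Thus (2) holds with the promise $(1-\lambda)u+\lambda y_x^\circ$. This promise is within $2\lambda/p=\Lambda^{j+1}\delta$ of $u$. The coupling fails with probability at most $\lambda+\Lambda^j\delta\le\Lambda^{j+1}\delta$. This completes the induction.

For $j=m$, the numerator and denominator of $R_m$ each change by at most $m2^{-m}$. The ratio therefore changes by at most $2D(1+2D)2^{-m}\le6D^22^{-m}$.

To compute $\hat\theta_m$, fix the initial $x$ and $h$ and unfold to depth $m+k$. For a path $\omega$, let $q_\omega$ be the product of its action probabilities, and put $v_\omega=q_\omega u_\omega$. The weights satisfy $q\ge0$, $q_{\rm root}=1$, $\sum_aq_{\omega ra}=q_\omega$ and $q_{\omega rax'}=q_{\omega ra}$. For a path $\omega$ ending at $x$, condition (2) becomes
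$$\sum_a\Big(q_{\omega ra}\,g_{x,a}+P_a\sum_{x'}Q(x'|x,a)\,v_{\omega rax'}\Big)-v_\omega\in\mathcal N_r.\tag{5}$$
At a leaf we require $v_\omega=q_\omega u^0_x$. All these constraints are linear.

Conversely, if $q_\omega=0$ in a feasible solution, backward induction using (3) gives $\|v_\omega\|=0$. Dividing by the positive weights therefore recovers a contract. The objective is a ratio of linear forms in $q$ with positive denominator, so the problem reduces to a linear program [22]. Its size is $2^{O(m)}$. ∎

### C. Exact Restart

A good $m$-step run is useful only if it can be repeated. Restarting at a fixed time would change the promises on which earlier reports depend. The following observation avoids any such change.

**Lemma 3.** Let $\nu$ and $\bar\nu$ be nodes at the same task state, and let $r^*$ minimize $u_{\bar\nu}-u_\nu$. If the response of $\nu$ to $r^*$ is replaced by that of $\bar\nu$, then (2) still holds with all promises unchanged.

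*Proof.* Write
$$y_{\bar\nu,r^*}-u_\nu=(y_{\bar\nu,r^*}-u_{\bar\nu})+(u_{\bar\nu}-u_\nu).$$
Both terms belong to the convex cone $\mathcal N_{r^*}$. ∎

In words, the robot switches only in the human state that values the switch most. By Assumption 1, that state occurs with probability at least $p$ at every step.

**Lemma 4.** There is a computable constant $C_0$, independent of $m$, with the following property. From a node $\nu^*$ of a finite contract and a state $h^*$, one can construct a finite contract whose truthful run is a Markov chain with one recurrent class. This class meets every task state of $\mathcal C$, and its stationary cost per cycle is at most $R_m(\nu^*,h^*)+2DC_0/m$.

*Proof.* Use three kinds of nodes.

*Working nodes* are copies of the given nodes with a step counter. The root is the copy of $\nu^*$ with counter zero. After $m$ steps, or immediately after the root responds to a report other than $h^*$, the successor is taken from a second copy of the given contract. Nodes of that second copy are *leaving nodes*. All copies keep their original promises.

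The *search node* $s_x$ ignores the report, draws a uniform action, and moves to $s_{x'}$. If $x'$ is the task state of the root, it moves to the root instead with probability $1/2$. Set the promise of each search node equal to its offer. These equations are solvable by (1).

Finally, apply Lemma 3 to each leaving node, taking $\bar\nu$ to be the search node at the same task state. The result is a contract.

Given the past, the next human state is independent of the next node and takes each value with probability at least $p$. A leaving phase therefore lasts at most $1/p$ steps in expectation. Since $\mathcal C$ is strongly connected, a search phase has expected length at most a computable constant $t_s$, and it can visit any task state. On arrival at the root, the human state is $h^*$ with probability at least $p$.

Thus the pair $(\text{root},h^*)$ is reachable from every pair, and the unique recurrent class meets every task state. A return to this pair consists of the original $m$-step run, followed by at most
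$$C_0=(1/p+t_s+1)/p$$
further steps in expectation. Each further step costs at most one. The renewal-reward theorem gives the bound. ∎

## V. Dynamic Task Assignment without Prices

The next two lemmas connect contracts with the policies of Problem 1.

**Lemma 5.** Let a contract from Lemma 4 have stationary cost per cycle $\theta$. From any state of $\mathcal C$ there is a policy that stays in $\mathcal C$ and has the following properties, uniformly in the initial states.

1. Lying saves the human $O(T^{5/6})$ in $T$ steps.
2. Under truthful reports, $C_T/n_T\to\theta$ in probability.
3. Under every reporting strategy, all states of $\mathcal C$ are almost surely visited infinitely often.

*Proof.* Let $\gamma$ be the stationary mean of $g$ in the truthful run. Fix representatives of the promises, and define the *price*
$$b(\nu,r)=\gamma+u_\nu(r)-y_{\nu,r}(r).$$
By (2), if the true state is $h$ and the contract receives input $r$, then
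$$\mathbb E\,[\,g(x,h,a)+b(\nu,r)+u_{\nu'}(h')\,]\ \ge\ \gamma+u_\nu(h),\tag{6}$$
with equality for $r=h$. In particular, $b$ has stationary mean zero. Prices are recorded but never paid.

The policy runs the contract, starting at a search node. Each input is either the human's report or a *simulated* input drawn from $P_a(r,\cdot)$, where $r$ and $a$ are the previous input and action. The very first input is arbitrary. While inputs are simulated, the pair (node, input) evolves exactly as in a truthful run.

Let $\ell_0$ exceed the number of such pairs. Divide time into epochs, with epoch $j$ lasting $j$ steps. In epoch $j$ the policy:

- simulates the first $\min(j,\ell_0)$ inputs;
- then uses the reports, until their accumulated price in this epoch exceeds $j^{2/3}$;
- then simulates the remaining inputs.

By the Poisson equation, a simulated stretch has expected total price $O(1)$. Under any $\tau$, each initial segment of epoch $j$ therefore has expected total price at most $j^{2/3}+O(1)$. There are $O(\sqrt T)$ epochs before time $T$. Summing (6) gives
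$$G_T(\mu,\tau)\ge\gamma T-O(T^{5/6}),$$
uniformly in $\tau$.

Under $\tau^\circ$, the middle stretch of each epoch is a truthful run. By the Poisson equation and Kolmogorov's maximal inequality, it is cut short with probability $O(j^{-1/3})$. So the sum of $g$, $c$ or $e$ over any initial segment of epoch $j$ differs from the segment's length times the stationary mean by $O(j^{2/3})$ in $L^1$. Summing over epochs proves properties 1 and 2.

The first $\ell_0$ steps of each sufficiently long epoch visit any prescribed task state with conditional probability bounded away from zero. The conditional Borel–Cantelli lemma gives property 3. ∎

**Lemma 6.** Let $\mu$ be any truthful policy on the full model. Let $E_{\mathcal C}$ be the event that the run eventually uses only state-action pairs of the AMEC $\mathcal C$. For every $m\ge D$,
$$\mathbb E^{\mu,\tau^\circ}\big[\mathbf 1_{E_{\mathcal C}}\,(\theta_m-C_T/n_T)^+\big]\longrightarrow0.$$

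*Proof.* Fix $T$. For a public history $\eta$ at time $t$, let $u_\eta(h)$ be the least expected cost that a human in state $h$ can obtain against $\mu$ in steps $t,\dots,T-1$. Define $y_{\eta,r}$ as in Definition 2, with the extended histories as successors.

Dynamic programming gives $u_\eta=\min_ry_{\eta,r}$. Backward induction and (1) then give $\|u_\eta\|\le1/p$. Put $d_\eta(r)=y_{\eta,r}(r)-u_\eta(r)\ge0$. Telescoping under $\tau^\circ$ yields
$$\mathbb E\sum_{t<T}d_{\eta_t}(h_t)=G_T(\mu,\tau^\circ)-\min_\tau G_T(\mu,\tau)=o(T).\tag{7}$$

For a history $\eta$ at a time at most $T-\ell$, consider the expected sum of
$$d_{\eta_s}(h_s)+\mathbf 1\{(x_s,a_s)\notin\mathcal C\}$$
over the next $\ell$ truthful steps, starting from human state $h$. Let $\Delta_\ell(\eta)$ be the sum of these expectations over $h$. Put $w_t=c(x_t,h_t,a_t)-\theta_me_t$.

*Claim.* For each $\epsilon>0$ there are $\ell\ge m$ and $\delta>0$, independent of $T$ and $\eta$, with the following property. If $\Delta_\ell(\eta)\le\delta$, then from every $h$ the expected sum of $w$ over the next $m$ truthful steps is at least $-\epsilon$.

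Suppose not, and take counterexamples with $\ell\to\infty$ and $\delta\to0$. Pass to a subsequence with the same initial task state and the same $h$, along which the action probabilities and promises converge on every finite continuation path.

By Assumption 1, every finite sequence of reports has positive weight in $\Delta_\ell$. Hence every continuation path whose actions and task moves have positive limiting probability stays in $\mathcal C$, and on it $d(r)\to0$ for all $r$. Since $y_r\ge u$, we have
$$(y_r-u)(r)-\min(y_r-u)\le d(r).$$
So (2) holds in the limit, and these paths form a contract. Its expected sum of $w$ over $m$ steps is at most $-\epsilon$. This contradicts the definition of $\theta_m$ and proves the claim.

Divide time into blocks of length $m$. Call a block starting at $t$ *bad* if $t=0$, $t>T-\ell$ or $\Delta_\ell(\eta_t)>\delta$. For $t\ge1$, each human state has conditional probability at least $p$ given $\eta_t$. So $\Delta_\ell(\eta_t)$ is at most $1/p$ times the conditional expectation of the sum that defines it.

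By (7), the terms $d$ contribute $o(T)$ in expectation over all blocks. By Lévy's zero-one law, almost surely on $E_{\mathcal C}$, the conditional probability of using a pair outside $\mathcal C$ at or after time $t$ tends to zero. Hence the number of bad blocks, multiplied by $\mathbf 1_{E_{\mathcal C}}$, has expectation $o(T)$.

The block sums of $w$ minus their conditional expectations are bounded martingale differences, so their total is $O(\sqrt T)$ in $L^1$. The claim now gives
$$\mathbb E\Big[\mathbf 1_{E_{\mathcal C}}\Big(-\sum_{t<T}w_t\Big)^+\Big]\le\epsilon T/m+o(T).$$
Here $\epsilon$ is arbitrary. On $E_{\mathcal C}$, Assumption 2 gives $\liminf n_T/T\ge1/D$. Thus $\mathbf 1_{E_{\mathcal C}}(\theta_m-C_T/n_T)^+$ tends to zero in probability. It is bounded by $\theta_m$, so it also tends to zero in mean. ∎

Define $V_{\mathcal C}=\sup_{m\ge D}\theta_m$. Apply Lemmas 4 and 5 to a contract attaining $\hat\theta_m$. Then apply Lemma 6, with every window length, to the resulting policy. Together with Lemma 2, this gives
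$$\hat\theta_m-6D^22^{-m}\ \le\ \theta_m\ \le\ V_{\mathcal C}\ \le\ \hat\theta_m+2DC_0/m.\tag{8}$$
In particular, $\theta_m\to V_{\mathcal C}$. From now on, $C_0$ is the largest of these constants over all AMECs.

**Algorithm 1: TruthfulPolicyFinding**

*Input:* the model and a rational $\epsilon>0$.

1. Compute the MECs, the AMECs, $P_{\max}$ and $\Pi$.
2. Choose the least $m\ge D$ with $6D^22^{-m}+2DC_0/m\le\epsilon$.
3. For each AMEC, compute $\hat\theta_m$ using (5), and build the policy of Lemmas 4 and 5.
4. In each good MEC $\mathcal E$, select an AMEC with the least $\hat\theta_m$. Call that number $\hat\theta_{\mathcal E}$.
5. Find a vertex $z$ of $\Pi$ minimizing $\hat V=\sum_{\mathcal E\text{ good}}z_{\mathcal E}\hat\theta_{\mathcal E}/P_{\max}$.
6. Return $\hat V$ and the following policy. Ignoring reports, realize $z$ as in Fact 1. In a good MEC, move to the selected AMEC and start its policy. In any other MEC, keep ignoring reports.

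**Theorem 1.** Under Assumptions 1 and 2, the value of Problem 1 is
$$V=\frac1{P_{\max}}\min_{z\in\Pi}\sum_{\mathcal E\text{ good}}z_{\mathcal E}\min_{\mathcal C\subseteq\math E}V_{\mathcal C},\tag{9}$$
where $\mathcal C$ ranges over AMECs. Algorithm 1 returns $\hat V$ with $|\hat V-V|\le\epsilon$, and a truthful policy $\mu$ with $J(\mu)\le V+\epsilon$.

This policy satisfies $\phi$ with probability $P_{\max}$ under every reporting strategy. It uses finitely many nodes, a clock and one running score. For each fixed model, the running time and the number of nodes are $2^{O(1/\epsilon)}$.

*Proof.* Let $V'$ be the right side of (9), and take any policy admissible in Problem 1. Task transitions depend only on task states and actions, so Fact 1 applies to its run. Its vector $z$ belongs to $\Pi$, and up to a null set $\phi$ holds exactly when the run ends in a good MEC. Almost every such run belongs to $E_{\mathcal C}$ for some AMEC in that MEC. Lemma 6, followed by $m\to\infty$, gives $J\ge V'$.

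Now consider the returned policy. Let $t_0$ be the time at which it starts the selected AMEC's policy or commits to an MEC that is not good. Its behavior before $t_0$ does not depend on reports, and $\mathbb Et_0<\infty$. Lemma 5 therefore shows that it is truthful and satisfies $\phi$ with probability $P_{\max}$ under every $\tau$.

On $\phi$ we have $C_T/n_T\le T/n_T\le t_0+D$ almost surely. By dominated convergence, Lemmas 4 and 5, and (8),
$$J(\mu)\le\hat V+2DC_0/m\le V'+\epsilon.$$
Thus $V=V'$, and (8) gives $|\hat V-V|\le\epsilon$. The size and time bounds follow from Lemma 2 with $m=O(1/\epsilon)$. ∎

## VI. Limits of Computation

Theorem 1 cannot be strengthened to exact comparison with a threshold. The reason is that incentive constraints can force the robot to simulate a probabilistic automaton.

**Theorem 2.** It is undecidable whether $V=0$. This holds even for models that satisfy Assumptions 1 and 2, have one task state, have $P_a$ independent of $a$, and admit zero cost when the human state is observed.

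*Proof.* Take an instance of Fact 2. The single task state is labeled $\pi$, and $\phi=\square\diamondsuit\pi$.

*Construction.* Put $I=\Sigma\times S$, $Z=\Sigma\cup\{\triangleright\}\cup I\cup\{\natural\}$ and $N=|Z|$. The symbol $\triangleright$ starts a word. Symbols in $I$ will test transitions, and $\natural$ will test acceptance.

A human state is a pair $(i,z)\in(I\cup\{0\})\times Z$. The two components of the next state are drawn independently:

- $z'$ is uniform on $Z$.
- With probability $1/2$, $i'$ is uniform on $I\cup\{0\}$. Otherwise $i'=z$ if $z\in I$, and $i'=0$ if not.

All transition probabilities are positive.

An action is a pair $(\hat z,s)\in Z\times(S\cup\{\bot\})$. It is *correct* in state $(i,z)$ if $\hat z=z$, if $s=s_0$ when $z=\triangleright$, and if $s=\bot$ when $z\in I\cup\{\natural\}$. The system cost is zero for correct actions and one otherwise. A perfect sensor therefore achieves zero.

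The human cost is $\alpha_z(s)+\beta_{i,z}(\hat z,s)$. For $s\in S$, put
$$\alpha_{(\sigma,k)}(s)=-M_\sigma(s,k),\qquad\alpha_\natural(s)=\tfrac12-f(s).$$
For every action, put
$$\beta_{(\sigma,k),\sigma}(\hat z,s)=2N\cdot\mathbf 1\{s=k\text{ or }\hat z\ne\sigma\}.$$
All other values of $\alpha$ and $\beta$ are zero. An increasing affine rescaling places $g$ in $[0,1]$ without affecting truthfulness, so we use the unscaled costs.

By Theorem 1, $V=0$ exactly when $\theta_m=0$ for all $m$. We show that this holds exactly when $\delta_{s_0}M_wf\le1/2$ for every $w$.

*Sufficiency.* Suppose these inequalities hold. Take as nodes the row vectors $\xi=\delta_{s_0}M_w$ and $\xi=0$. On report $(i,z)$, move to
$$\xi^z=\begin{cases}\xi M_z&z\in\Sigma,\\ \delta_{s_0}&z=\triangleright,\\0&\text{otherwise.}\end{cases}$$
Play $(z,s)$ with $s$ drawn from $\xi^z$, or with $s=\bot$ if $\xi^z=0$. Set $u_\xi((\sigma,k),\sigma)=2N(\xi M_\sigma)(k)$, and set all other entries of $u_\xi$ to zero.

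Evaluate this offer at a true state $(i^*,z^*)$. Up to a constant independent of that state, the expected next promise is $(\xi^zM_\sigma)(k)$ if $z^*=(\sigma,k)$, and zero otherwise. In the first case it cancels $\mathbb E\alpha_{z^*}(s)$. Up to the same constant, the offer is therefore
$$\mathbf 1\{z^*=\natural\}\,\xi^z(\tfrac12\mathbf 1-f)+\mathbb E\beta_{i^*,z^*}(z,s).$$
The first term is nonnegative, and it vanishes when $z^*=z$. The second is at least $u_\xi(i^*,z^*)$, with equality when $z^*=z$. Thus (2) holds. Every action in a truthful run is correct, so $\theta_m=0$ for all $m$.

*Necessity.* Fix $w$, and suppose $\theta_m=0$ for $m=|w|+3$. By Remark 2, some truthful run has zero cost for $m$ steps. By positivity, each node that it can reach at times $1,\dots,m-1$ answers every report correctly. For such a node $\nu$, let $\xi_{\nu,z}(k)$ be the probability of $s=k$ in its response to $(0,z)$.

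Let $i=(\sigma,k)$. The states $(i,z')$ and $(0,z')$ have the same transition row, and their costs differ by $\beta_{i,z'}$. At any of these nodes $\nu'$, inequality (3) gives
$$0\le u_{\nu'}(i,z')-u_{\nu'}(0,z')\le2N\,\mathbf 1\{z'=\sigma\}\,\xi_{\nu',\sigma}(k).\tag{10}$$

Now take $\nu$ reachable at a time between $1$ and $m-2$. Let $z\in\Sigma\cup\{\triangleright\}$, $r=(0,z)$ and $r'=(0,i)$. Every offer $y$ satisfies
$$y(r')-y(r)=\mathbb E\Big[\alpha_i(s)+\frac1{2N}\sum_{z'}\big(u_{\nu'}(i,z')-u_{\nu'}(0,z')\big)\Big].$$
For the response to $r'$, this is nonnegative, by (10) and because $s=\bot$. By (3), it is then nonnegative for the response to $r$. The upper bound in (10), for all $k$, yields
$$\mathbb E\,\xi_{\nu',\sigma}\ge\xi_{\nu,z}M_\sigma,\tag{11}$$
where $\nu'$ is the successor after report $(0,z)$.

The states $(0,z)$ and $(0,\natural)$ also have the same transition row. Applying (3) to them gives
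$$\xi_{\nu,z}(\tfrac12\mathbf 1-f)\ge0.\tag{12}$$

From time one, feed the report $(0,\triangleright)$ and then the reports $(0,\sigma)$ for the successive letters of $w$. Let $\bar\xi$ be the expected vector $\xi_{\nu,z}$ at the last report. Correctness at $\triangleright$ and (11) give $\bar\xi\ge\delta_{s_0}M_w$. The left side has mass at most one and the right side has mass one, so they are equal. Averaging (12) gives $\delta_{s_0}M_wf\le1/2$. ∎

**Proposition 1.** Without Assumption 1, no algorithm approximates $V$ to a given precision, even with one task state.

*Proof.* Use the MDP in Fact 3 as the human model, label the task state $\pi$, and put $g=1-c$. Every policy that ignores reports is truthful.

Conversely, take a truthful $\mu$, and let $\tau$ always report one fixed state. Together they define a policy that uses no observations. Since $g=1-c$, truthfulness gives
$$\mathbb E^{\mu,\tau^\circ}C_T\ge\mathbb E^{\mu,\tau}C_T-o(T).$$
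Hence $V$ equals the optimal cost without observations, and Fact 3 applies. ∎

## VII. Example

Consider a one-step assembly cycle and an operator who is fresh or tired. Either the human works ($a^h$) or the robot works ($a^r$). The system pays one when a tired human works or a fresh human rests, and zero otherwise. Table I gives the human model.

**Table I. Human costs and transition probabilities**

| Action | $g$, fresh | $g$, tired | Tired next, if fresh | Tired next, if tired |
|---|---|---|---|---|
| $a^h$ | 0.4 | 0.7 | 0.3 | 0.8 |
| $a^r$ | 0 | 0.4 | 0.2 | 0.2 |

With a sensor, assigning work exactly when the human is fresh has zero system cost. Applied directly to reports, this rule is not truthful. Honest reports cost the human $0.4$ per step, whereas always claiming to be tired costs $0.08$ in the long run.

The same rule is nevertheless a one-node contract with promise $u=(0,0.5)$. Its offers satisfy
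$$y_{\rm fresh}-u=(0.55,\,0.6),\qquad y_{\rm tired}-u=(0.1,\,0),$$
so (2) holds and $V=0$. The prices defined in Lemma 5 are $-0.15$ for "fresh" and $0.4$ for "tired".

Now change the entry $0.8$ to $0.3$, so that the next state depends only on the action. Let $\lambda_r$ be the probability that a node assigns work after report $r$. Its offer satisfies $y_r(\text{tired})-y_r(\text{fresh})=0.4-0.1\lambda_r$. Inequality (3) then forces $\lambda_{\rm tired}\ge\lambda_{\rm fresh}$.

After the first step, each human state has conditional probability at least $0.2$. The expected system cost per step is therefore at least $0.2(1-\lambda_{\rm fresh}+\lambda_{\rm tired})\ge0.2$, and so $V\ge0.2$. The preferences and the cost with a sensor are the same in both versions. It is the persistence of fatigue that allows self-reports to match the sensor in the first.

## VIII. Conclusion

This paper replaced the perfect human-state sensor of [1] by strategic self-reports. For known models with positive human transition probabilities and bounded cycles, the optimal ACPC under an LTL constraint on the task is computable to any precision. A finite-state machine with a clock and a running score nearly attains it, with a sublinear gain from lying. Whether self-reports exactly match a sensor is undecidable in the same class.

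Two questions remain open here. One is whether positivity can be weakened to a mixing condition that covers nearest-neighbor models. The other is how to learn the human's dynamics and preferences from reports that are themselves strategic.

## References

[1] B. Wu, B. Hu, and H. Lin, "A learning based optimal human robot collaboration with linear temporal logic constraints," arXiv:1706.00007, 2017.

[2] X. Ding, S. L. Smith, C. Belta, and D. Rus, "Optimal control of Markov decision processes with linear temporal logic constraints," *IEEE Trans. Automatic Control*, vol. 59, no. 5, 2014.

[3] M. Svoreňová, I. Černá, and C. Belta, "Optimal control of MDPs with temporal logic constraints," in *Proc. IEEE CDC*, 2013.

[4] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, 2003.

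[5] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, "Ergodic unobservable MDPs: Decidability of approximation," arXiv:2405.12583, 2024.

[6] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, "Approximating the uniform value in hidden stochastic games with Doeblin condition," arXiv:2602.06480, 2026.

[7] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, vol. 75, no. 1, 2007.

[8] J. F. Escobar and J. Toikka, "Efficiency in games with Markovian private information," *Econometrica*, vol. 81, no. 5, 2013.

[9] L. Renou and T. Tomala, "Approximate implementation in Markovian environments," *J. Economic Theory*, vol. 159, 2015.

[10] Y. Guo and J. Hörner, "Dynamic allocation without money," working paper, 2020.

[11] S. Nath, O. Zoeter, Y. Narahari, and C. R. Dance, "Dynamic mechanism design for markets with strategic resources," arXiv:1202.3751, 2012.

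[12] J. Renault, E. Solan, and N. Vieille, "Dynamic sender-receiver games," *J. Economic Theory*, vol. 148, no. 2, 2013.

[13] J. Hörner, S. Takahashi, and N. Vieille, "Truthful equilibria in dynamic Bayesian games," *Econometrica*, vol. 83, no. 5, 2015.

[14] H. Zhang and V. Conitzer, "Automated dynamic mechanism design," in *Proc. NeurIPS*, 2021.

[15] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, no. 5, 1990.

[16] A. Fernandes and C. Phelan, "A recursive formulation for repeated agency with history dependence," *J. Economic Theory*, vol. 91, no. 2, 2000.

[17] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[18] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt, and A. Kučera, "Markov decision processes with multiple long-run average objectives," *Logical Methods in Computer Science*, vol. 10, no. 1, 2014.

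[19] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[20] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[21] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," in *Proc. ICALP*, 2010.

[22] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Research Logistics Quarterly*, vol. 9, 1962.
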